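# Remote Estimation Games with Slow Random Walks: The Asymptotic Stackelberg Value under Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the remote estimation game of Dokme, Velicheti, Bastopcu and Başar, two players track each other's random walks, and a sample by either one discloses both states. The Stackelberg equilibrium is known for constant sampling probabilities. We ask how much the leader can gain when both players may use any causal policy, so that silence carries information. Let the privacy weight satisfy $0<\alpha\le1$, let $a$ and $b$ be the probabilities that the leader's and the follower's walks move in a slot, and let $c_2$ be the follower's sampling cost. We prove that the leader's optimal long-run average cost is at least $-\alpha\sqrt{2ac_2}$, and that this constant is best possible. For slow walks ($a\to0$ with $b/a$ and the other parameters fixed), we show that the optimal cost is $-\alpha\kappa(\alpha b/a)\sqrt{ac_2}+O(a)$, where $\kappa$ is an explicit positive function. A policy attaining this expansion gives the leader zero estimation error.

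## 1. Introduction

A defender who probes an attacker learns something, but also gives something away. Dokme et al. (2024) model this trade-off by a game between two players with private random walks, in which every sample reveals both walks. They find the Stackelberg equilibrium (SE) when each player samples with a constant probability. This restriction removes signaling, and they note that their information structure permits richer policies. We study how far those policies can improve the leader's cost.

For a single decision maker, state-dependent sampling is known to outperform sampling by the clock (Åström and Bernhardsson, 2002; Sun et al., 2020). Leong et al. (2019) schedule transmissions against an eavesdropper who takes no actions. Recent Stackelberg models of timely updating (Gundogan and Bastopcu, 2026) allow state-dependent rates, but keep both players within memoryless classes. Closest in method are Gensbittel and Grün (2019), who characterize the value of discounted zero-sum stopping games in which each player privately observes a finite Markov chain. One of their examples uses randomized stopping in a single private state, a device we also use. Our game is not zero-sum, has unbounded states, and restarts after every sample. To our knowledge, its unrestricted value has not been computed before, even asymptotically.

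We assume $0<\alpha\le1$ throughout. For $\rho>0$, define $\theta\in(\pi/4,\pi/2)$ and $\kappa=\kappa(\rho)$ by

$$
\rho=\frac{1-2\cos^2\theta}{2\cos\theta}\,e^{-\theta\cot\theta},\qquad \kappa=2\sqrt{1+\rho}\,\cos\theta. \tag{1}
$$

The first expression increases from $0$ to $\infty$, so $\theta$ is unique. Our main result (Theorem 9) is that, for slow walks, the leader's optimal cost is

$$
V=-\alpha\,\kappa(\rho)\sqrt{ac_2}+O(a),\qquad \rho=\alpha b/a .
$$

This improves on the constant-probability SE by order $\sqrt a$ for every fixed choice of the remaining parameters (Corollary 11). The follower is induced to report each of its own moves, even in the range where it never samples in the restricted game. We also prove a sharp lower bound that does not require slow walks (Theorem 5).

Holding a follower near its minimax cost by a threat is a standard idea from repeated games (Aumann and Shapley, 1994; Zuo and Tang, 2015). The main work here is to find that minimax cost when both players have evolving private information. We reduce the problem to a game of timing, which we solve by the classical equalizer method (Karlin, 1959).

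Section 2 states the model, and Section 3 gives the reduction. Section 4 proves the main results. Section 5 gives numerical examples, and Section 6 concludes.

## 2. System Model

The leader $P_1$ and the follower $P_2$ have independent walks $x_i(t+1)=x_i(t)+w_i(t)$ with $x_i(0)=0$. The steps are i.i.d., equal to $+1$ and $-1$ with probability $\alpha_i\in(0,1/2)$ each, and $0$ otherwise. We write $a=2\alpha_1$ and $b=2\alpha_2$.

Let $\hat x_i(t)$ be the most recently disclosed value of $x_i$, with $\hat x_i(0)=0$. In slot $t\ge1$, player $P_i$ sees its *displacement* $D_i(t)=x_i(t)-\hat x_i(t-1)$. The players then simultaneously choose $u_i(t)\in\{0,1\}$. The actions become public, and if either equals $1$, so do both current states. With $e_i(t)=x_i(t)-\hat x_i(t)$ and $c_1,c_2>0$, the costs are

$$
\ell_1=e_2^2-\alpha e_1^2+c_1u_1,\qquad \ell_2=e_1^2-\alpha e_2^2+c_2u_2,\qquad J_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\ell_i(t).
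$$

A policy $\eta_i$ may use the public history, the whole past of $x_i$, and private coins. The policies we construct use only the public history, $|D_i(t)|$ and a fresh coin, so they fit the information structure of Dokme et al. We keep their last-sample estimator. Remark 13 shows that the theorems also hold for conditional-mean estimators.

Since $\alpha\le1$,

$$
\ell_1+\alpha\ell_2=(1-\alpha^2)e_2^2+c_1u_1+\alpha c_2u_2\ge0. \tag{2}
$$

Thus $J_2\le v$ implies $J_1\ge-\alpha v$. We will use the parameters

$$
\rho=\alpha b/a,\qquad h=\sqrt{a/c_2},\qquad \lambda=\sqrt{ac_2},
$$

which satisfy $a=c_2h^2=h\lambda$. The *slow limit* means $a\to0$ with $\alpha$, $b/a$, $c_1$ and $c_2$ fixed.

## 3. Average Estimation Error Analysis

A *cycle* consists of the slots after one sample, up to and including the next. We treat time $0$ as a sample. When analyzing a cycle, we condition on everything that precedes it.

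Let $X_n$ and $Y_n$ be the increments of $x_1$ and $x_2$ over the first $n$ slots. Let $\tau_i\in\{1,2,\dots,\infty\}$ be the age at which $P_i$ would first sample if its opponent stayed silent. The pairs $(X,\tau_1)$ and $(Y,\tau_2)$ are independent, and each $\tau_i$ is a randomized stopping time of its own walk. The length of the cycle and the follower's total cost in it are

$$
L=\tau_1\wedge\tau_2,\qquad \Gamma=\sum_{n<L}(X_n^2-\alpha Y_n^2)+c_2\mathbf 1\{\tau_2\le\tau_1\}.
$$

A *concealing rule of length $N$* acts as follows in every cycle. At age $n<N$, it samples with some probability $q_n$ if the player's displacement is zero, and otherwise stays silent. At age $N$ it always samples. The next lemma shows that such a rule gives the greatest privacy compatible with the law of its sampling age.

**Lemma 1.** *Let one player use a concealing rule of length $N$, and let the other use any policy. Put $r=h(\tau_1\wedge N)$, $s=h(\tau_2\wedge N)$ and $m=r\wedge s=hL$. Then*

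$$
\mathbb E\sum_{n<L}X_n^2\le c_2\,\mathbb E\Big[m\Big(s-\frac{m+h}2\Big)\Big],\qquad
\alpha\,\mathbb E\sum_{n<L}Y_n^2\le c_2\rho\,\mathbb E\Big[m\Big(r-\frac{m+h}2\Big)\Big].
$$

*The first bound is an equality if $P_1$ uses the rule, and the second if $P_2$ does.*

**Proof.** For $n<N$, independence and optional stopping of the martingale $X_n^2-an$ give

$$
\mathbb E[X_n^2;L>n]\le \mathbb E[X_{n\wedge\tau_1}^2]\,\mathbb P(\tau_2>n)=a\,\mathbb E[n\wedge\tau_1;\tau_2>n].
$$

If $P_1$ uses the rule, equality holds because $X_{\tau_1}=0$ on $\{\tau_1<N\}$. Sum over $0\le n<N$, using

$$
\sum_{n=0}^{j-1}(n\wedge k)=(j\wedge k)\Big(j-\frac{(j\wedge k)+1}2\Big)
$$

with $j=\tau_2\wedge N$ and $k=\tau_1\wedge N$. Substituting $a=c_2h^2$ gives the first bound. The second is proved in the same way. ∎

A concealing rule can produce any law of the sampling age that has enough mass at $N$.

**Lemma 2.** *Suppose a player's walk moves with probability $p$. Let $\tau^*\in\{1,\dots,N\}$ satisfy $\mathbb P(\tau^*=N)\ge p\,\mathbb E\tau^*$. Then the player has a concealing rule of length $N$ whose sampling age $\tau$ has the law of $\tau^*$.*

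**Proof.** Call the walk $X$. Let $n<N$, and suppose that $q_1,\dots,q_{n-1}$ give the right probabilities at all ages below $n$. Then $n\wedge\tau$ has the law of $n\wedge\tau^*$. Since $X_n$ is an integer,

$$
\mathbb P(\tau\ge n,\,X_n\ne0)\le\mathbb EX_{n\wedge\tau}^2=p\,\mathbb E[n\wedge\tau^*]\le\mathbb P(\tau^*=N)\le\mathbb P(\tau^*>n).
$$

Hence $\mathbb P(\tau\ge n,X_n=0)\ge\mathbb P(\tau^*=n)$, and a suitable $q_n\in[0,1]$ exists. ∎

We say that a leader policy *enforces* the level $v$ if there is $M<\infty$ such that $\sum_{t\le T}\mathbb E\ell_2(t)\ge vT-M$ for all $T$ and all follower policies.

**Lemma 3.** *If a concealing rule of $P_1$ gives $\mathbb E[\Gamma-vL]\ge0$ against every $\tau_2$, then it enforces $v$. If a concealing rule of $P_2$ gives $\mathbb E[\Gamma-vL]\le0$ against every $\tau_1$, then it guarantees $J_2\le v$.*

**Proof.** Extend $\sum_{t\le T}(\ell_2(t)-v)$ to the end of the cycle containing slot $T$. This changes the sum by at most $N(N^2+c_2+|v|)$. The extended sum adds $\Gamma-vL$ over the cycles that begin by slot $T$. Whether a cycle is included is known before it begins, so each term has an expectation of the stated sign. ∎

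## 4. Equilibrium Characterization

**Definition 4.** The Stackelberg value $V$ is the infimum of $J_1(\eta_1,\eta_2)$ over all pairs in which $\eta_2$ minimizes $J_2(\eta_1,\cdot)$.

This definition breaks ties in the leader's favor. In our construction all best responses give the same costs, so the bounds below hold for any tie-breaking rule. We begin with a lower bound for walks of any speed.

**Theorem 5.** *For $0<\alpha\le1$ and all $a,b,c_1,c_2$, we have $V\ge-\alpha\sqrt{2ac_2}$.*

**Proof.** Let the follower sample exactly at age $N=\lceil\sqrt2/h\rceil$. By Lemma 1,

$$
\mathbb E\Gamma\le\mathbb E\Big[aL\Big(N-\frac{L+1}2\Big)+c_2\mathbf 1\{L=N\}\Big].
$$

If $L<N$, the integrand is at most $a(N-1)L\le\sqrt2\lambda L$. If $L=N$, it equals $(a(N-1)/2+c_2/N)L\le\sqrt2\lambda L$. By Lemma 3, every best response has $J_2\le\sqrt2\lambda$. Now apply (2). ∎

To find the exact constant for each $\rho$, we need three lemmas. The first solves a game of timing, the second transfers the solution to the walks, and the third turns it into a commitment for the leader.

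Lemma 1 leads to the kernel

$$
\Phi(s,r)=m\Big(s-\rho r-\frac{1-\rho}2\,m-\kappa\Big),\qquad m=s\wedge r .
$$

With $\theta$ and $\kappa$ as in (1), set

$$
\omega=\sqrt{1+\rho},\quad d=1-2\cos^2\theta,\quad \mu=\frac d\kappa,\quad s_0=\frac\kappa{\omega^2},\quad s_1=s_0+\frac\theta{\omega\sin\theta}.
$$

Note that $0<d<1$ and $1-d=\omega^2s_0^2/2$.

**Lemma 6.** *There are random variables $R,S\in[s_0,s_1]$ such that, for all $s,r\ge0$,*

$$
U(s):=\mathbb E\,\Phi(s,R)+\mathbb P(R>s)+\mu(s-\kappa)\ge0, \tag{3}
$$

$$
W(r):=\mathbb E\,\Phi(S,r)+\mathbb P(S\le r)\le0. \tag{4}
$$

**Proof.** We specify $g(z)=\mathbb P(R>z)$ and $f(z)=\mathbb P(S>z)$. Both equal $1$ for $z<s_0$ and $0$ for $z>s_1$. On $[s_0,s_1]$, put $\varphi=\omega(s_1-z)\sin\theta\in[0,\theta]$ and

$$
g(z)=e^{\kappa(z-s_0)/2}\,\frac{\sin\varphi}{\sin\theta},\qquad f(z)=d\,e^{-\kappa(z-s_0)/2}\,\frac{\sin\varphi}{\sin\theta}.
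$$

Since $\kappa/2=\omega\cos\theta$,

$$
g'=-\omega e^{\kappa(z-s_0)/2}\frac{\sin(\theta-\varphi)}{\sin\theta}\le0,\qquad f'=-d\omega e^{-\kappa(z-s_0)/2}\frac{\sin(\theta+\varphi)}{\sin\theta}\le0 .
$$

So both are survival functions. The variable $R$ has no atoms, and $S$ has an atom of mass $1-d$ at $s_0$. On $(s_0,s_1)$,

$$
g''-\kappa g'+\omega^2g=0,\qquad f''+\kappa f'+\omega^2f=0. \tag{5}
$$

Let $A=e^{\theta\cot\theta}=e^{\kappa(s_1-s_0)/2}$, so that (1) reads $\rho\kappa A=d\omega$. The derivatives at the ends of the interval are

$$
g'(s_0+)=0,\quad g'(s_1-)=-\omega A,\quad f'(s_0+)=-\kappa d,\quad f'(s_1-)=-d\omega/A=-\rho\kappa .
$$

Integrating (5) gives $\omega^2\int_{s_0}^{s_1}g=\omega A-\kappa$ and $\omega^2\int_{s_0}^{s_1}f=\rho\kappa$. Therefore

$$
\mathbb ER=A/\omega,\qquad \rho\,\mathbb ER=\mu,\qquad \mathbb ES=\kappa. \tag{6}
$$

The kernel is locally Lipschitz, and for $s\ne r$,

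$$
\partial_s\Phi=\omega^2m-\rho r-\kappa\mathbf 1\{s<r\},\qquad \partial_r\Phi=s-\omega^2m-\kappa\mathbf 1\{r<s\}.
$$

Using (6), we obtain, away from $s_0$ and $s_1$,

$$
U'(s)=\omega^2\!\int_0^sg-\kappa g(s)+g'(s),\qquad W'(r)=\kappa-\omega^2\!\int_0^rf-\kappa f(r)-f'(r).
$$

The function $U$ is continuous and $U(0)=1-d$. Hence $U(s)=\omega^2(s-s_0)^2/2$ on $[0,s_0]$. We have $U'(s_0+)=0$, and $U''=0$ on $(s_0,s_1)$ by (5). So $U=0$ on $[s_0,s_1]$. Beyond $s_1$, $U'=\omega^2\mathbb ER>0$. This proves (3).

Similarly, $W(r)=-\omega^2r^2/2$ on $[0,s_0)$. Its only jump is at $s_0$ and has size $1-d$, so $W(s_0)=0$. We have $W'(s_0+)=0$ and $W''=0$ on $(s_0,s_1)$, so $W=0$ on $[s_0,s_1]$. Beyond $s_1$, $W'=-\rho\kappa<0$. This proves (4). ∎

The term $\mu(s-\kappa)$ in (3) will come from a large number of cycles in which the leader samples at age one unless its walk has just moved.

From now on, $C$ and $\delta$ denote positive constants depending only on $\alpha$ and $b/a$. The value of $C$ may change from line to line.

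**Lemma 7.** *There are $C$ and $\delta$ such that, if $h+\lambda\le\delta$:*

*(a) $P_1$ has a concealing rule that enforces $\kappa\lambda-Ca(1+c_2)$;*

*(b) $P_2$ has a concealing rule that guarantees $J_2\le\kappa\lambda+Ca(1+c_2)$ against every leader policy.*

**Proof.** Let $N=\lceil s_1/h\rceil$ and $\delta\le1$. Then $hN\le s_1+1$, and $aN$ and $bN$ are at most $C\lambda$. Take $\delta$ small enough that both are at most $1/2$. On $[0,s_1+1]^2$, the kernel $\Phi$ is bounded and Lipschitz.

In the notation of Lemma 1, we have $\kappa\lambda L=c_2\kappa m$ and $\mathbf 1\{s<r\}\le\mathbf 1\{\tau_2\le\tau_1\}\le\mathbf 1\{s\le r\}$. That lemma gives

$$
c_2^{-1}\mathbb E[\Gamma-\kappa\lambda L]\ge\mathbb E[\Phi(s,r)+\mathbf 1\{s<r\}]-Ch\,\mathbb Em \tag{7}
$$

when $P_1$ uses a concealing rule of length $N$, and

$$
c_2^{-1}\mathbb E[\Gamma-\kappa\lambda L]\le\mathbb E[\Phi(s,r)+\mathbf 1\{s\le r\}]+Ch\,\mathbb Em \tag{8}
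$$

when $P_2$ does.

(a) Put $\beta=2a(N+\mu/h)\le C\lambda$. Let $\nu$ be the measure on $\{1,\dots,N\}$ obtained from the law of $\lceil R/h\rceil$ by adding mass $\mu/h$ at $1$ and mass $\beta$ at $N$. Then

$$
a\sum_kk\,\nu(k)\le a(N+\mu/h)+aN\beta\le\beta\le\nu(N).
$$

By Lemma 2, some concealing rule gives $\tau_1$ a law proportional to $\nu$.

Fix $s\in\{h,2h,\dots,Nh\}$. Rounding $R$ up to a multiple of $h$ changes $\Phi(s,R)$ by at most $Ch$ and does not decrease $\mathbf 1\{s<R\}$. Also, $\Phi(s,h)=h(s-\kappa-\omega^2h/2)$. By (3),

$$
\sum_k\nu(k)\big[\Phi(s,hk)+\mathbf 1\{s<hk\}\big]\ge U(s)-Ch-C\beta\ge-C(h+\lambda).
$$

Moreover, $\sum_k\nu(k)(s\wedge hk)\ge\mu>0$. Normalize $\nu$ and average over $s$, which is independent of $\tau_1$. This shows that the right side of (7) is at least $-C(h+\lambda)\mathbb Em$. Since $c_2(h+\lambda)m=a(1+c_2)L$, Lemma 3 proves (a).

(b) Let $\tau^*=N$ with probability $bN$, and otherwise let $\tau^*=\lceil S/h\rceil$. By Lemma 2, some concealing rule gives $\tau_2$ this law. In this coupling, $s=h\tau^*$ satisfies $s\ge S\ge s_0$ and $\mathbb E(s-S)\le C(h+\lambda)$.

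Fix $r\in[0,s_1+1]$. Then

$$
|\Phi(s,r)-\Phi(S,r)|\le Cr(s-S).
$$

Indeed, for $r\le s_0$ the left side equals $r(s-S)$, and for $r>s_0$ the Lipschitz bound applies. We also have $r\le C(s\wedge r)$, because $s\ge s_0$. By (4),

$$
\mathbb E[\Phi(s,r)+\mathbf 1\{s\le r\}]\le W(r)+C(h+\lambda)r\le C(h+\lambda)\,\mathbb E[s\wedge r].
$$

Average over $r$, which is independent of $s$, and apply (8) and Lemma 3. ∎

The leader will use the rule in (a) as a threat and demand that the follower sample whenever $x_2$ moves. It cannot see an unreported move, so it audits at random.

**Lemma 8.** *Let $a+b\le1/2$, and suppose that a concealing rule of $P_1$ enforces $v$. Let $0<y\le a/(4a+2b)$ satisfy $y+bc_2<v$. Then there is a leader policy whose best responses are exactly the policies that, almost surely, sample when and only when $x_2$ moves. For each of them,*

$$
e_2\equiv0,\qquad J_2=y+bc_2,\qquad J_1\le-\alpha y+2ac_1 .
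$$

**Proof.** Put $\sigma=y/(a+(1-2a)y)$ and $q=1-\sigma/(1-b)$. The hypotheses give

$$
\frac1\sigma\ge1+2(a+b)\ge\frac1{(1-a)(1-b)},
$$

so $a\le q<1$.

Call slot $t$ a *violation* if $u_2(t)\ne\mathbf 1\{D_2(t)\ne0\}$. Let $\zeta\le\infty$ be the first violation in which some player samples. That sample makes the violation public. In slots $t\le\zeta$, the leader samples with probability $a$, $q$ or $1$ according as $|D_1(t)|$ is $0$, $1$ or $2$. After $\zeta$, it uses the enforcing rule forever.

Let $Q$ be the number of violations in slots $t\le\zeta$. The leader's coin is fresh, so each such violation is exposed with conditional probability at least $a$. Hence

$$
\mathbb P(Q>k)\le(1-a)^k,\qquad \mathbb P(\zeta<\infty)\ge a\,\mathbb P(Q\ge1). \tag{9}
$$

For $t\le\zeta$, let $Z_t=|e_1(t)|\in\{0,1\}$, and define

$$
\tilde u_t=\mathbf 1\{x_2(t)\ne x_2(t-1)\},\qquad \tilde Z_t=|D_1(t)|\,(1-u_1(t))(1-\tilde u_t).
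$$

Let $\mathcal F_{t-1}$ be the full history through slot $t-1$. The event $\{t\le\zeta\}$ belongs to $\mathcal F_{t-1}$, and on it

$$
\mathbb E[\tilde Z_t\mid\mathcal F_{t-1}]=\sigma\big(a+(1-2a)Z_{t-1}\big)=y+\gamma(Z_{t-1}-y), \tag{10}
$$

where $\gamma=\sigma(1-2a)\in[0,1)$. With $\chi=\gamma/(1-\gamma)$ and $j=y+bc_2$, it follows that

$$
\mathbb E\big[\tilde Z_t+c_2\tilde u_t+\chi(\tilde Z_t-Z_{t-1})\mid\mathcal F_{t-1}\big]=j. \tag{11}
$$

A slot that is not a violation ends with $e_2=0$. So if neither $t-1$ nor $t$ is a violation, the random variable in (11) equals $\ell_2(t)+\chi(Z_t-Z_{t-1})$. There are at most $2Q$ other slots $t\le\zeta$. In each of them $|e_2(t)|\le Q$, and the two expressions differ by at most $1+\chi+c_2+Q^2$. By (9), $\mathbb EQ^3<\infty$. Summing (11) and telescoping gives

$$
\mathbb E\sum_{t\le T\wedge\zeta}\ell_2(t)=j\,\mathbb E[T\wedge\zeta]+O(1)\qquad(T\to\infty).
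$$

A new cycle starts after $\zeta$, so the remaining slots up to $T$ contribute at least $v\,\mathbb E(T-\zeta)^+-M$. Therefore

$$
J_2\ge j+(v-j)\,\mathbb P(\zeta<\infty),
$$

and $J_2=j$ if $Q=0$ almost surely. Since $v>j$, (9) shows that the best responses are exactly the policies with $Q=0$ almost surely.

For these policies $e_2\equiv0$, and (10) gives $\mathbb Ee_1(t)^2\to y$. The leader's samples at $D_1=0$ have rate at most $a$. Each of its other samples ends a cycle in which $x_1$ has moved, so these also have rate at most $a$. This proves the bound on $J_1$. ∎

We can now state the main result.

**Theorem 9.** *Fix $\alpha\in(0,1]$ and $b/a>0$, and let $\kappa=\kappa(\alpha b/a)$. There are $C,\delta>0$ such that, whenever $\sqrt{a/c_2}+\sqrt{ac_2}\le\delta$,*

$$
-Ca(1+c_2)\;\le\;V+\alpha\kappa\sqrt{ac_2}\;\le\;Ca(1+c_2)+2ac_1 .
$$

*The upper bound is met by a leader policy under which every best response gives the leader zero estimation error. In particular, $V=-\alpha\kappa\sqrt{ac_2}+O(a)$ in the slow limit.*

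**Proof.** By Lemma 7(b), every best response has $J_2\le\kappa\lambda+Ca(1+c_2)$. The lower bound follows from (2).

For the upper bound, let $v$ be the level in Lemma 7(a) and put $y=v-bc_2-a$. Then

$$
|y-\kappa\lambda|\le Ca(1+c_2)=C\lambda(h+\lambda).
$$

For small $\delta$, we have $0<y\le a/(4a+2b)$ and $a+b\le1/2$. Lemma 8 completes the proof. ∎

By (1), $\kappa(\rho)\to\sqrt2$ as $\rho\to0$. Taking $b/a$ small and then letting $a\to0$ shows that the constant in Theorem 5 is best possible for every $\alpha\in(0,1]$.

For $\alpha<1$, all nearly optimal commitments produce similar outcomes.

**Corollary 10.** *Let $0<\alpha<1$. In the slow limit, suppose that the follower plays a best response and $J_1\le V+O(a)$. Then the leader's average squared error and both sampling rates are $O(a)$. The follower's average squared error is $\kappa\lambda+O(a)$.*

**Proof.** Theorem 9 and Lemma 7(b) give $J_1+\alpha J_2\le O(a)$. So each nonnegative term on the right of (2) has average $O(a)$. Also, $-J_1/\alpha\le J_2\le\kappa\lambda+O(a)$, which gives $J_2=\kappa\lambda+O(a)$. The last claim follows from the definition of $\ell_2$. ∎

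We next compare $V$ with the leader's SE cost $V_0$ when both players use constant probabilities $p_1,p_2$. For that game, Dokme et al. show that

$$
J_i=c_i\Big(\frac{K_iz}{1-z}+p_i\Big),\qquad z=(1-p_1)(1-p_2),\quad K_1=\frac{b-\alpha a}{c_1},\quad K_2=\frac{a-\alpha b}{c_2}. \tag{12}
$$

**Corollary 11.** *For $0<\alpha\le1$, the slow limit satisfies $\liminf\,(V_0-V)/\sqrt a>0$. If $K_1\ge0$, then $V<0\le V_0$ for all small $a$.*

**Proof.** If $K_1\ge0$, then $V_0\ge0$ by (12), and Theorem 9 gives both claims.

Let $K_1<0$. Then $\rho<1$ and $K_2>0$. At a best response, either $z=0$ or $\partial J_2/\partial p_2\ge0$. The latter condition gives $(1-z)^2\ge K_2(1-p_1)\ge K_2z^2$. Since $\alpha a-b\le\alpha(a-\alpha b)$, we obtain

$$
V_0\ge c_1K_1/\sqrt{K_2}\ge-\alpha\sqrt{1-\rho}\;\lambda .
$$

It remains to show that $\kappa>\sqrt{1-\rho}$. Put $x=\cos\theta$, so that $\theta\cot\theta\le\pi x/2$. By (1) and $e^{-u}\ge1-u$,

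$$
\kappa\omega=2x+(1-2x^2)e^{-\theta\cot\theta}\ge1+x\Big(2-\frac\pi2-2x+\pi x^2\Big)>1,
$$

because the quadratic has minimum $2-\pi/2-1/\pi>0$. Hence $\kappa>(1+\rho)^{-1/2}>\sqrt{1-\rho}$. ∎

In the restricted SE the leader often chooses $p_1=0$, for example when the players are identical and $\alpha<1$. Against an unrestricted follower, the cost of this choice does not even tend to zero.

**Proposition 12.** *Let $0<\alpha\le1$, and suppose that the leader never samples. In the slow limit, there is $\varepsilon>0$ such that, for all small $a$, the follower can achieve $J_2\le-\varepsilon$. Every policy that does so gives $J_1\ge\varepsilon/\alpha$.*

**Proof.** Put $k=1+\lceil2/\rho\rceil$ and $n=\lfloor1/(bk^2)\rfloor$. Let the follower sample at age $n$ if $Y_n=0$, and at age $kn$ otherwise. We have $\mathbb P(Y_n\ne0)\le bn$, and $\mathbb E[Y_i^2;Y_n\ne0]\ge bn$ for $i\ge n$. Thus $\mathbb EL\le2n$ and

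$$
\mathbb E\Gamma\le\frac{an^2}2+bn\,\frac{a(kn)^2}2-\alpha b(k-1)n^2+c_2\le-an^2+c_2 .
$$

The cycles are i.i.d. and bounded. For small $a$, it follows that

$$
J_2=\frac{\mathbb E\Gamma}{\mathbb EL}\le-\frac{an^2-c_2}{2n}.
$$

The right side tends to the negative constant $-a/(2bk^2)$. The last claim follows from $\alpha\ell_1+\ell_2\ge0$, which is (2) with the players exchanged. ∎

**Remark 13.** Theorems 5 and 9 remain true if each player estimates by the conditional mean. Suppose that $P_i$ uses only $|D_i|$, the public history and fresh coins. Reflecting its steps since the last sample preserves their law and the opponent's information. The opponent's conditional mean is therefore the last sample, while the mean squared error of $P_i$ can only decrease under the new estimator.

The follower's guarantees thus remain valid, and (2) holds for any estimators. Against the leader policy of Lemma 8, the follower's cost can only increase, and both costs are unchanged when there are no violations. So the best responses are the same.

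## 5. Numerical Results

Some values of the constant in (1) are as follows.

| $\rho$ | $\to0$ | 0.065 | 0.273 | 0.5 | 1 | 2.115 |
|---|---|---|---|---|---|---|
| $\kappa(\rho)$ | 1.414 | 1.327 | 1.128 | 0.990 | 0.808 | 0.613 |

First consider identical players, with $a=b$, $c_1=c_2=c$ and $\alpha=1/2$. For small $a$, the restricted SE is $(p_1,p_2)=(0,\sqrt{a/(2c)})$. The next table gives the leading terms in the slow limit, in units of $\sqrt{ac}$.

| | Constant probabilities | Policy of Theorem 9 |
|---|---|---|
| Leader's cost | 0.707 | −0.495 |
| Follower's cost | 1.414 | 0.990 |
| Leader's squared error | 1.414 | 0 |
| Follower's squared error | 1.414 | 0.990 |

Both players gain in this example, and the total sampling rate falls from order $\sqrt a$ to at most $3a$.

The change of sign also occurs at moderate parameter values. Take $a=0.05$, $b=0.1$, $\alpha=1/2$ and $c_1=c_2=0.02$. Then $K_1=3.75$ and $K_2=0$, so the restricted SE is $(1,0)$ and $V_0=0.02$ (Dokme et al., 2024, Theorem 2).

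Consider the leader's concealing rule with $N=2$ and $q_1=1$. If the follower samples at age one, then $\Gamma=c_2L$. Conditional on its not doing so,

$$
\mathbb E\Gamma\ge a(1-\alpha)=0.025>0.021=c_2\,\mathbb EL .
$$

The rule therefore enforces $c_2$, and Lemma 8 applies with $y=0.017$. The follower can also guarantee $J_2=c_2$ by always sampling. Together with (2), these facts give

$$
-0.01\le V\le-0.0065 .
$$

## 6. Discussion and Conclusion

For $0<\alpha\le1$ and slow walks, we have determined the Stackelberg value over all causal policies up to $O(a)$. Its leading term is negative and does not depend on the leader's sampling cost. It is also smooth across $K_2=0$, the boundary that separates the two cases of the restricted equilibrium.

The gain comes from a difference of scales. Reporting every move takes only $O(a)$ samples per slot, while the leader can threaten a cost of order $\sqrt a$. The leader collects the difference as privacy. State dependence is needed for this: if both players use only the public history, the mean squared errors are $a$ and $b$ times the mean age, so $J_1\ge0$ whenever $K_1\ge0$.

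The construction relies on commitment and on the long-run average criterion, and we do not claim that it attains $V$ exactly. The assumption $\alpha\le1$ cannot be dropped, since for $\alpha>1$ and $a=b$ mutual silence gives both players cost $-\infty$. When $ac_2$ is large, Theorem 5 still applies, but we have not determined the value.

## References

Åström, K.J. and Bernhardsson, B. (2002). Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *IEEE Conference on Decision and Control*.

Aumann, R.J. and Shapley, L.S. (1994). Long-term competition: a game-theoretic analysis. In *Essays in Game Theory*. Springer.

Dokme, A., Velicheti, R.K., Bastopcu, M. and Başar, T. (2024). Remote estimation games with random walk processes: Stackelberg equilibrium. *IFAC-PapersOnLine*, 58(30), 320–325. arXiv:2412.00679.

Gensbittel, F. and Grün, C. (2019). Zero-sum stopping games with asymmetric information. *Mathematics of Operations Research*, 44(1). arXiv:1412.1412.

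Gundogan, A.B. and Bastopcu, M. (2026). Strategic persuasion through information timeliness. arXiv:2607.15939.

Karlin, S. (1959). *Mathematical Methods and Theory in Games, Programming, and Economics*, Vol. II. Addison-Wesley.

Leong, A.S., Quevedo, D.E., Dolz, D. and Dey, S. (2019). Transmission scheduling for remote state estimation over packet dropping links in the presence of an eavesdropper. *IEEE Transactions on Automatic Control*, 64(9), 3732–3739.

Sun, Y., Polyanskiy, Y. and Uysal, E. (2020). Sampling of the Wiener process for remote estimation over a channel with random delay. *IEEE Transactions on Information Theory*, 66(2). arXiv:1707.02531.

Zuo, S. and Tang, P. (2015). Optimal machine strategies to commit to in two-person repeated games. *AAAI Conference on Artificial Intelligence*.
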